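# TCARDs of Every Strength: Divisibility Suffices above $p^{t-1}\,\mathrm{polylog}\,p$ Runs When a Fixed Fraction of the Factors Is Active

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many screening experiments must activate exactly $k$ of $p$ two-level factors in every run. Such a treatment cardinality constrained design (TCARD) is judged by how evenly it covers single factors, pairs and larger sets. We ask which prescribed counts can be attained exactly. Fix $t\ge2$, let $p$ be large, let $k/p\le 1/2$ be bounded away from zero, and allow repeated runs. We prove that for $n\ge p^{t-1}(\log p)^{O(1)}$, every near-uniform integer system of counts of order at most $t$ that satisfies the obvious linear identities comes from an $n$-run design. This run size is smaller than the number of equations by a factor of almost $p$, and the exponent $t-1$ cannot be lowered. In the same range, $t$-designs exist whenever the divisibility conditions hold, and the first $t$ word-length components of a minimum aberration TCARD equal those of an integer relaxation. If $k/p\le1/2$ is a fixed reduced fraction with denominator at least $t$, the smallest $t$-design has $p^{t-1+o(1)}$ blocks. The proof builds the design one factor at a time. It does not give an efficient algorithm.

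**Keywords:** Experimental Design; Treatment Cardinality Constraint; $t$-Design; Minimum Aberration; Randomized Rounding.

## 1 Introduction

In pooled assays, feature-flag experiments and prompt-component screening, each run can switch on only a set number of the available factors. Xie, Lekivetz and Deng (2026) call the resulting designs TCARDs. Formally, $\mathcal D(n,2^p,k)$ is the class of matrices $\mathbf X\in\{0,1\}^{n\times p}$ with all row sums equal to $k$. Rows may repeat.

Xie et al. (2026) show that the first two components of the generalized word-length pattern are governed by the replications and the pairwise concurrences. Following Cheng and Wu (1981), they propose a two-step route to a nearly balanced design. One first writes down a good integer array of counts, and then looks for runs that produce it. They note that the second step can fail, and they leave the range $3\le k\le p-2$ open. The same problem arises at every order. For example, the information matrix of a model with two-factor interactions depends on counts of sets of up to four factors. The basic question is therefore how many runs are needed before the second step always succeeds.

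Without a limit on $n$, divisibility is the only obstruction to exact balance (Graver and Jurkat, 1973; Wilson, 1973). The same holds for fixed $k$ and large $p$ (Wilson, 1975; Keevash, 2014; Glock et al., 2023). Recent refinements, such as Allsop and Glock (2026), also fix $k$. The experiments that motivate TCARDs instead have $k$ proportional to $p$. In that regime the strongest general result we know is due to Kuperberg, Lovett and Peled (2017). They show that divisibility suffices for $t$-designs once $n\ge(cp/t)^{ct}$, and their general theorem needs at least the sixth power of the number $\binom pt$ of equations. They also obtain distinct blocks, an asymptotic count and growing $t$, none of which we treat. The general lower bound is $n\ge\binom p{\lfloor t/2\rfloor}$ (Ray-Chaudhuri and Wilson, 1975).

We find the correct exponent for every fixed $t$ when $k/p\le1/2$ is bounded away from zero. There are three results.

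1. Above $p^{t-1}(\log p)^{O(1)}$ runs, every near-uniform system of counts of order $t$ is realized. Below a small multiple of $p^{t-1}$, most are not.
2. For fixed $k/p$ with reduced denominator at least $t$, we determine the size of the smallest $t$-design up to a power of $\log p$.
3. For every run size above the threshold, minimum aberration up to order $t$ reduces exactly to a problem about integer counts.

Section 2 states the realization theorem and its consequences for $t$-designs. Section 3 treats optimality criteria, Section 4 describes the construction, and Section 5 discusses its limits. Proofs are collected in the Appendix.

## 2 Algebraic Structure of Higher-Order Balance

Throughout, $2\le t\le k\le p/2$ and $[p]=\{1,\dots,p\}$. For $T\subseteq[p]$, let $\lambda_T(\mathbf X)$ be the number of runs in which all factors of $T$ are active. The average of these counts over the sets of size $r$ is
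$$\bar\lambda_r=n\binom kr\Big/\binom pr .$$
The cardinality constraint forces
$$\lambda_\emptyset=n,\qquad \sum_{u\notin T}\lambda_{T\cup\{u\}}=(k-|T|)\lambda_T\quad(|T|<t).\tag{1}$$

### 2.1 Realization of Prescribed Counts

**Definition 1 (Count system).** A *count system* of order $t$ for $(n,p,k)$ is a family of integers $\lambda=(\lambda_T)_{|T|\le t}$ satisfying (1). Its *deviation* is $\Delta=\max_{|T|\le t}|\lambda_T-\bar\lambda_{|T|}|$. It is *realizable* if some $\mathbf X\in\mathcal D(n,2^p,k)$ has $\lambda_T(\mathbf X)=\lambda_T$ for all $|T|\le t$.

**Theorem 1 (Realization).** *For every $t\ge2$ there is $C=C(t)$ with the following property. Let $t\le k\le p/2$ and $Q=(p/k)\log(np)$. If*
$$n\ge p^{t-1}Q^{C},$$
*then every count system of order $t$ with $\Delta\le n\,p^{-t/2}Q^{-C}$ is realizable.*

The applications use the simpler condition
$$n\ \ge\ p^{t-1}\Big(\frac pk\log p\Big)^{C'},\tag{2}$$
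where $C'=C'(t)$ is a sufficiently large constant. When $k/p$ is bounded away from zero, the right side is $p^{t-1}(\log p)^{O(1)}$. By comparison, Carathéodory's theorem gives $\binom pt$ support points even when arbitrary real weights are allowed.

### 2.2 Relationship between TCARD and $t$-Designs

A TCARD is *fully balanced of order $t$* if $\lambda_T(\mathbf X)=\bar\lambda_{|T|}$ for all $|T|\le t$. Equivalently, its runs are the blocks of a $t$-$(p,k,\bar\lambda_t)$ design, with repeated blocks allowed. For $t=2$ this is a balanced incomplete block design.

**Theorem 2.** *Fix $t\ge2$ and let $t\le k\le p/2$.*

**(A)** *Under (2), a fully balanced TCARD of order $t$ exists if and only if $\bar\lambda_1,\dots,\bar\lambda_t$ are integers.*

**(B)** *Fix a reduced fraction $\alpha/\beta\le1/2$ with $\beta\ge t$. There are $c,c'>0$ such that, whenever $k/p=\alpha/\beta$, the least run size $n_{\min}$ of such a design satisfies*
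$$c\,p^{t-1}\ \le\ n_{\min}\ \le\ c'\,p^{t-1}(\log p)^{C'}.$$

**Example 1.** Let $k=p/4$, and consider the model with all main effects and two-factor interactions. A design has the same information matrix per run as the full $k$-combination design exactly when it is fully balanced of order 4. By Theorem 2(B), the smallest such design has $p^{3+o(1)}$ runs.

## 3 Optimality Criteria

The generalized word-length pattern (Tang and Deng, 1999) has components
$$B_r(\mathbf X)=\frac1{n^2}\sum_{|T|=r}\Big(\sum_{i=1}^n\prod_{u\in T}(2x_{iu}-1)\Big)^2 .$$
A design has *minimum aberration up to order $t$* if it minimizes $(B_1,\dots,B_t)$ lexicographically over $\mathcal D(n,2^p,k)$. For a design or a count system, put
$$\mathcal V_r=\sum_{|T|=r}(\lambda_T-\bar\lambda_r)^2 .$$
For $r=1,2$ these are the two summaries used by Xie et al. (2026). The next result needs no divisibility assumption.

**Theorem 3 (Minimum aberration and sharpness).** *For every $t\ge2$ there is $D=D(t)\ge1$ such that the following hold for $t\le k\le p/2$.*

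(i) *Under (2), a design has minimum aberration up to order $t$ if and only if it attains the lexicographic minimum of $(\mathcal V_1,\dots,\mathcal V_t)$ over all count systems. Every such design has $\Delta\le D$.*

(ii) *Under (2), every count system with $\Delta\le D+1$ is realizable. If instead $n\le M/(2p)$, where $M=\binom{\lfloor p/2\rfloor}t$, then at most a fraction $2^{-M/2}$ of these systems are realizable.*

For $t=2$ we obtain two consequences for the criterion $\Phi_{\mathrm{BCD}}=w_1\mathcal V_1/p+w_2\mathcal V_2/\binom p2$ of Xie et al. (2026). Call a count system of order 2 *nearly balanced* if its replications differ by at most one, and the concurrences of each factor differ by at most one.

**Proposition 1.** *Let $2\le k\le p/2$ and assume (2) with $t=2$. Then every nearly balanced count system is realizable. Moreover, some design minimizes $\mathcal V_1$ and $\mathcal V_2$ simultaneously, so the set of global minimizers of $\Phi_{\mathrm{BCD}}$ does not depend on $w_1,w_2>0$.*

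## 4 Sequential Construction

We fill $\mathbf X$ one column at a time. Each column must satisfy $O(p^{t-1})$ linear equations, which explains the exponent. The difficulty is to solve these equations exactly while keeping the rows random enough for the later columns.

Put $s=t-1$ and $\theta=k/p$. We write $A\lesssim B$ if $A\le Q^cB$ for some $c=c(t)$. Let $L=\lceil Q^{c_1}\rceil$. No exponent hidden in $\lesssim$ will depend on $c_1$, and we take $c_1$ large compared with all of them. We then take $C$ so large that
$$n\ge L^5p^s,\qquad \Delta\le np^{-t/2}L^{-2}.\tag{3}$$
Since $n\ge2^C$, we may also assume that $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $|\cdot|$ for the Euclidean norm. A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. This implies $\mathbb E\xi=0$.

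### 4.1 The Reference Process

Suppose that $j-1$ columns have been filled. Write $x_i$ for the filled part of row $i$, and set
$$q=p-j+1,\qquad \pi_i=\frac1q\Big(k-\sum_{u<j}x_{iu}\Big).$$
Row $i$ is *free* if $0<\pi_i<1$. A row whose successive entries are drawn as $\mathrm{Bernoulli}(\pi_i)$ is a uniformly random $k$-set.

A *window* is an interval $I=(a,a+m]$ with $m\in\{2,4,\dots,2^{\lceil\log_2p\rceil}\}$, $m\mid a$ and $0\le a<p$. Its midpoint is $b=a+m/2$, and we put $d_I=mp^{s-1}$. We divide the rows into batches. Rows that are *tied* in a column must have equal entries there.

- The *balancing batch* of $I$ consists of $L^3d_I$ pairs of rows. The two rows of a pair are tied in columns $1,\dots,a$.
- The *lattice batch* of $I$ consists of $Ld_I$ *bundles*, each made of $L$ ordered pairs. All rows of a bundle are tied in columns $1,\dots,a$. In columns $a+1,\dots,b$, its $L$ first rows are tied together, and so are its $L$ second rows.
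- These batches use $\lesssim L^3p^s$ rows. The other rows are *plain* and have no ties. They form a batch $P'$ of size $Lp^s$ and a batch $P$ of size at least $n/2$.

A *unit* is a plain row, a balancing pair or a bundle. A *strand* at column $j$ is a maximal set of rows tied in that column, possibly a single row. The *reference step* gives each strand an independent $\mathrm{Bernoulli}(\pi_i)$ entry.

At column $j$, a balancing pair is *working* if its window contains $j$. A pair in a bundle is *working* if the right half of its window contains $j$. The *opening data* of the column consist of the sum of the two entries of each working pair, together with the entries of all other nonplain rows. A working pair is *active* if its sum is 1 and both its rows are free.

**Definition 2 (Controlled process).** A random filling of $\mathbf X$ is *controlled* if each column has the following properties, given the earlier columns.

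- (C1) It respects the ties and equals $\pi_i$ on rows that are not free. Its opening data have the same law as under the reference step.
- (C2) It equals $\pi+\delta+\epsilon$. Here $\delta$ is determined by the earlier columns and $\|\delta\|_\infty\le p^{-1/2}/L$. The vector $\epsilon$, listed once per strand, is $\sigma$-subgaussian.
- (C3) It is drawn by the reference step unless $|\pi_i-\theta|\le Q^2q^{-1/2}$ for all $i$.

The constant $\sigma\ge1$ is absolute and is fixed in Section A.4. The inequality in (C3) implies
$$\min(\pi_i,1-\pi_i)\ge 1/(4Q^6)\quad\text{for every free row}.\tag{4}$$
This is clear if $q\le4Q^6$, and otherwise $|\pi_i-\theta|\le\theta/2$.

### 4.2 Regular Columns

Fix $j<p$. Let $\Omega_j$ be the set of feasible runs with $j$th entry 1 and $(j+1)$st entry 0, with the uniform measure and its $L^2$ norm $\|\cdot\|$. A row is free exactly when its filled part extends to a member of $\Omega_j$.

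For $0\le a<j$, let $\mathcal G_a$ be the space of functions on $\Omega_j$ given by polynomials of degree at most $s$ in the first $a$ coordinates. Put $\mathcal G=\mathcal G_{j-1}$. Let $E_a$ denote conditional expectation on $\Omega_j$ given the first $a$ coordinates, and put $\|g\|_a=\|g-E_ag\|$.

Suppose that $j$ lies in the right half of a window. A bundle $S$ of this window has two prefixes $x_S,x_S'$ of length $b$. It is *live* if both extend to members of $\Omega_j$. Only live bundles can contain active pairs. For $g\in\mathcal G_b$, define a vector indexed by the live bundles by
$$(Ag)_S=g(x_S)-g(x_S').$$Column $j$ is *regular* if the following conditions hold. The quantities $\gamma\gtrsim1$ and $\sigma_0\lesssim1$ and the implied exponent are those supplied by Section A.3.

- (R1) $|\pi_i-\theta|\le Q^2q^{-1/2}$ for all $i$.
- (R2) Let $R$ be a single row, a batch, or the set of all nonplain rows. Let $\kappa$ be the largest number of its rows in one unit. For all $0\le a<j$ and $g\in\mathcal G$,
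$$\sum_{i\in R\text{ free}}(g-E_ag)(x_i)^2\lesssim\big(|R|+\kappa(j-a)p^{s-1}\big)\|g\|_a^2 .$$
- (R3) For every $g\in\mathcal G$, at least a fraction $\gamma$ of the rows in each plain batch are free and have $|g(x_i)|\ge\|g\|/4$. For each window containing $j$, at least a fraction $\gamma$ of its balancing pairs $(i,i')$ are active and have $|g(x_i)-g(x_{i'})|\ge\|g\|_a/4$.
- (R4) For each window with $j$ in its right half, every live bundle has at least $\gamma L$ active pairs. For every $g\in\mathcal G_b$, at least a fraction $\gamma$ of its bundles are live and have $|(Ag)_S|\ge\|g\|_a/4$.
- (R5) For each such window, let $c$ be a real vector such that $\langle c,Ag\rangle\in\mathbb Z$ for every $g\in\mathcal G_b$ with integer coefficients. Then there is a random integer vector $z$ such that $z-c$ is orthogonal to $A\mathcal G_b$ and is $\sigma_0$-subgaussian.

Regularity depends only on the earlier columns and on the opening data of column $j$.

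**Proposition 2.** *In every controlled process, w.o.p. all columns $j<p$ are regular.*

### 4.3 Steering One Column

Call the first $j$ columns *exact* if they realize $\lambda_T$ for every $T\subseteq[j]$ with $|T|\le t$.

**Proposition 3.** *Let $j<p$ and suppose that the first $j-1$ columns are exact. Suppose also that opening data drawn by the reference step make column $j$ regular with probability at least $1-n^{-50}$. Then column $j$ can be drawn so that (C1)–(C3) hold and the first $j$ columns are exact with probability at least $1-n^{-40}$.*

The plain rows remove most of the error and fix the replication of factor $j$. We then descend through the windows containing $j$. Each balancing batch shrinks the error, and each lattice batch makes it vanish on a longer prefix. The ties protect the equations that already hold.

## 5 Discussion

For fixed $t$ and a fixed fraction of active factors, arithmetic becomes the only obstruction to near-uniform counts at about $p^{t-1}$ runs. This is where the design matrix has about as many entries as there are counts to prescribe.

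The result has limits. Its constants are too large to say anything about the small designs used in practice. The construction repeats some runs, and (R5) uses a lattice distribution that we do not know how to sample efficiently. We also lose a power of $p/k$, so the exponent is proved optimal only for $k=p^{1-o(1)}$. Counting suggests a threshold of $p^t/k$, up to logarithms, for all $k$. That statement is not proved here. Nor do we determine the smallest $t$-design when the denominator of $k/p$ is less than $t$.

## References

Agrawal, S., Gentry, C., Halevi, S. and Sahai, A. (2013). Discrete Gaussian leftover hash lemma over infinite domains. *ASIACRYPT 2013*.

Allsop, J. and Glock, S. (2026). Existence of incomplete block designs. arXiv:2612.37192.

Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. *STOC 2022*.

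Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 625–635.

Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2019). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory Comput.* 15(21).

Cheng, C.-S. and Wu, C.-F. (1981). Nearly balanced incomplete block designs. *Biometrika* 68, 493–500.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 89–101.

Filmus, Y. and Mossel, E. (2019). Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields* 175, 721–782.

Glock, S., Kühn, D., Lo, A. and Osthus, D. (2023). The existence of designs via iterative absorption. *Mem. Amer. Math. Soc.* 284.

Graver, J. E. and Jurkat, W. B. (1973). The module structure of integral designs. *J. Combin. Theory Ser. A* 15, 75–90.

Hegedűs, G. and Rónyai, L. (2003). Gröbner bases for complete uniform families. *J. Algebraic Combin.* 17, 171–180.

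Keevash, P. (2014). The existence of designs. arXiv:1401.3665.

Kirshanova, E., Nguyen, H., Stehlé, D. and Wallet, A. (2020). On the smoothing parameter and last minimum of random orthogonal lattices. *Des. Codes Cryptogr.* 88, 931–950.

Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* 27, 919–972.

Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26, 1855–1873.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 267–302.

Ray-Chaudhuri, D. K. and Wilson, R. M. (1975). On $t$-designs. *Osaka J. Math.* 12, 737–744.

Tang, B. and Deng, L.-Y. (1999). Minimum $G_2$-aberration for nonregular fractional factorial designs. *Ann. Statist.* 27, 1914–1926.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 262–270.

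Wilson, R. M. (1973). The necessary conditions for $t$-designs are sufficient for something. *Utilitas Math.* 4, 207–215.

Wilson, R. M. (1975). An existence theory for pairwise balanced designs, III. *J. Combin. Theory Ser. A* 18, 71–79.

Xie, K., Lekivetz, R. and Deng, X. (2026). TCARD: Nearly balanced two-level designs with treatment cardinality constraints with an application to LLM prompt engineering. arXiv:2605.21408.

Xu, H. (2003). Minimum moment aberration for nonregular designs and supersaturated designs. *Statist. Sinica* 13, 691–708.

---

# Appendix: Supplementary Materials

## A.1 Probabilistic Tools

**(T1) Subgaussian vectors.** If $\mathbb Ee^{\langle v,\xi\rangle}\le3e^{\tau^2|v|^2/2}$ for all $v$, then $\xi-\mathbb E\xi$ is $O(\tau)$-subgaussian. If each of several vectors is $\tau$-subgaussian given its predecessors, then their concatenation is $\tau$-subgaussian. Both facts are standard.

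**(T2) Gram–Schmidt walk.** Let $y\in[0,1]^N$, and let $\psi_1,\dots,\psi_N$ be vectors of norm at most $\rho$. There is a random $y'\in\{0,1\}^N$ such that
$$\Big(y'-y,\ \rho^{-1}\sum_i(y_i'-y_i)\psi_i\Big)$$
is $O(1)$-subgaussian. This is the main theorem of Bansal et al. (2019), applied to the vectors $(\mathbf e_i,\psi_i/\rho)/\sqrt2$.

**(T3) Rounding with a fixed sum.** If $y\in[0,1]^N$ has integer sum, there is a random $y'\in\{0,1\}^N$ with the same sum such that $y'-y$ is $O(1)$-subgaussian.

To see this, repeatedly transfer a mean-zero amount between two fractional coordinates so that one becomes integral (Deville and Tillé, 1998). If all $v_i$ have the same sign, then $\prod_i(1+y_i(e^{v_i}-1))$ is concave along such a move. The moment generating function at $v$ is therefore at most that of independent rounding. The Cauchy–Schwarz inequality handles general $v$.

**(T4) Matrix Freedman inequality** (Tropp, 2011). Let $Y_u$ be $d_1\times d_2$ martingale differences with operator norm at most $\rho$. Suppose that the sums of the conditional expectations of $Y_uY_u^\top$ and of $Y_u^\top Y_u$ both have norm at most $V$. Then
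$$\mathbb P\Big(\Big\|\sum_uY_u\Big\|\ge z\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2}{2V+2\rho z/3}\Big).$$

**(T5) Gaussian mass of a lattice** (Banaszczyk, 1993, Lemma 1.5). In a lattice of rank $d\ge1$, the vectors with $|y|>\sqrt d$ contribute at most one quarter of $\sum_ye^{-\pi|y|^2}$.

## A.2 Polynomials on a Slice

The slice $(p',k')$ is the set of 0/1 vectors of length $p'$ and weight $k'$, with the uniform measure. Let $\mathcal P_d$ be the space of functions on it given by polynomials of degree at most $d$. We use only the slices $(p-2r,k-r)$ with $0\le r\le t$, and degrees $d\le t-r$. The set $\Omega_j$ is a copy of the slice $(p-2,k-1)$. In this section $x$ is a generic point and $x_T=\prod_{u\in T}x_u$.

The following basis is due to Hegedűs and Rónyai (2003). Call $T$ *standard* if $|T|\le k'$ and, for each $i\le k'$, fewer than $i$ of the last $2i-1$ coordinates lie in $T$.

**Lemma 1.** *The standard monomials $x_T$ form a $\mathbb Z$-basis of the integer-valued functions on the slice. A real function in $\mathcal P_d$ uses only sets with $|T|\le d$. A real function of the first $a$ coordinates uses only sets $T\subseteq[a]$.*

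*Proof.* Suppose that $|T|\le k'$ and that $T_0\subseteq T$ consists of $i$ of the last $2i-1$ coordinates. Put $H=T_0\cup[p'-2i+1]$. Only $i-1$ coordinates lie outside $H$, so on the slice
$$\binom{\sum_{u\in H}x_u-k'+i-1}{i}=0 .$$
By Vandermonde's identity, this expresses $x_{T_0}$ as an integer combination of monomials $x_U$ with $U\subseteq H$, $|U|\le i$ and $U\ne T_0$. Substituting this into $x_T$ lowers $\sum_{u\in T}2^u$, and it raises neither $|T|$ nor $\max T$.

Monomials of degree above $k'$ vanish, and those of degree $k'$ are the indicators of points. The standard monomials therefore span over $\mathbb Z$, with the two stated properties. By the ballot theorem, $\binom{p'}r-\binom{p'}{r-1}$ of them have degree $r$. Their total number is $\binom{p'}{k'}$, so they form a basis. ∎

The operator $E_a$ averages over the permutations of the coordinates after the first $a$. Lemma 1 therefore shows that it maps $\mathcal G$ into $\mathcal G_a$.

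We also use two known facts.

**(P1)** Each $f\in\mathcal P_d$ is represented by a unique multilinear polynomial $h$ of degree at most $d$ that is *harmonic*, meaning $\sum_u\partial h/\partial x_u=0$. Its coefficients satisfy
$$\|f\|^2=\sum_T\frac{(k')_{|T|}\,(p'-k')_{|T|}}{(p')_{2|T|}}\,h_T^2,$$
where $(\cdot)_r$ is the falling factorial (see Filmus and Mossel, 2019). Thus the coefficient vector has $|h|\lesssim\|f\|$. Harmonicity also gives $h(x)=h(x-\theta\mathbf 1)$.

**(P2)** For $f\in\mathcal P_d$ with $d\ge1$, we have $\|f\|_{L^4}\le(p'/k')^{O(d)}\|f\|$. This is hypercontractivity with the logarithmic Sobolev constant of Lee and Yau (1998). The Paley–Zygmund inequality then gives
$$\mathbb P(|f|\ge\|f\|/2)\ge\gamma_0\gtrsim1 .$$
In particular, a nonzero integer-valued member of $\mathcal P_d$ has norm $\gtrsim1$.

Call a random variable *$\varepsilon$-integral* if it lies within $\varepsilon$ of $\mathbb Z$ with probability at least $1-\varepsilon$.

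**Lemma 2 (Stability of integrality).** *There is $\Theta\lesssim1$ such that the following holds for $0<\varepsilon\le\Theta^{-2}$ and $a\le b$. Let $X,X'$ be uniform points of the slice that share their first $a$ coordinates and are independent given them. Suppose that $f\in\mathcal P_d$ depends only on the first $b$ coordinates, and that $f(X)-f(X')$ is $\varepsilon$-integral. Then $\|f-F\|_a\le\Theta\varepsilon$ for some polynomial $F$ in the first $b$ coordinates with integer coefficients and degree at most $d$.*

*Proof.* We use induction on $d$, enlarging $\Theta$ at each step. The case $d=0$ is trivial.

The induction hypothesis with $a=0$ has the following consequence. An $\eta$-integral polynomial of degree $d-1$, with $\eta$ small, is within $\lesssim\eta$ in norm of an integer polynomial plus a constant. By Chebyshev's inequality, this constant is within $\lesssim\eta$ of an integer. So the polynomial is within $\lesssim\eta$ of an integer polynomial.

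Let $H$ be the symmetric group on the coordinates after the first $a$. For $\omega\in H$, write $f^\omega=f\circ\omega$. The pairs $(\omega X,X')$ and $(X,X')$ have the same law, so $f-f^\omega$ is $2\varepsilon$-integral.

Let $\tau=(u\ v)\in H$ be an adjacent transposition. Then $f-f^\tau=(x_u-x_v)f_\tau$, where $f_\tau$ has degree at most $d-1$ in the other variables. The event $x_u=1$, $x_v=0$ has probability $\gtrsim1$. Conditioning on it and applying the consequence above gives an integer polynomial $z_\tau\in\mathcal P_d$ with
$$\|f-f^\tau-z_\tau\|\le\delta,\qquad\text{where }5\varepsilon\le\delta\lesssim\varepsilon .$$
We take $z_\tau=0$ if $\tau$ fixes the first $b$ coordinates.

The affine isometry $h\mapsto h^\tau+z_\tau$ of $\mathcal P_d$ moves $f$ by at most $\delta$. Every Coxeter relation of $H$ has length at most 6. The corresponding composition of these isometries is therefore a translation by an integer polynomial of norm at most $6\delta$. By (P2), that polynomial is zero. The isometries thus define an action of $H$. Averaging an orbit gives $F\in\mathcal P_d$ with $F-F^\tau=z_\tau$ for all $\tau$.

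The function $F$ depends only on the first $b$ coordinates, and $F\bmod1$ depends only on the first $a$. By Lemma 1, its standard coefficients on sets $T\not\subseteq[a]$ are integers. Delete its other terms. This does not change $F-F^\tau$.

Put $f'=f-F$ and $N(\omega)=\|f'-f'^{\,\omega}\|$. Multiplying $\omega$ by a generator changes $N$ by at most $\delta$. If $N$ ever exceeded $\delta$, some $\omega$ would therefore have $\delta<N(\omega)\le2\delta$. By (P2) and Chebyshev's inequality,
$$\mathbb P\big(\delta/2\le|f'-f'^{\,\omega}|\le1/2\big)\ge\gamma_0-16\delta^2>2\varepsilon .$$
This contradicts the $2\varepsilon$-integrality of $f'-f'^{\,\omega}$. Hence $N\le\delta$ on $H$, and averaging over $H$ gives $\|f'\|_a\le\delta$. ∎

On the slice $(p,k)$ we have $\sum_{u\notin T}x_{T\cup\{u\}}=(k-|T|)x_T$. So the $\binom pt$ monomials of degree $t$ span $\mathcal P_t$, and by Lemma 1 they form a basis. By (1), a count system therefore defines a linear functional $\lambda$ on $\mathcal P_t$ with $\lambda(x_T)=\lambda_T$ for all $|T|\le t$.

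For a candidate $j$th column $y\in\mathbb R^n$, and a polynomial $g$ of degree at most $s$ in the first $j-1$ coordinates, define the *error*
$$e_y(g)=\lambda(x_{\{j\}}\,g)-\sum_{i=1}^n y_i\,g(x_i).$$

**Lemma 3.** *Suppose that the first $j-1$ columns are exact. If $j=p$, then $e_\pi=0$. If $j<p$, then $|e_\pi(g)|\lesssim\Delta p^{s/2}\|g\|$.*

*Proof.* The polynomial $(k-\sum_{u<j}x_u)g$ has degree at most $t$ in the first $j-1$ coordinates. Exactness gives
$$\sum_i\pi_ig(x_i)=\frac1q\sum_{u\ge j}\lambda(x_ug),\qquad\text{so}\qquad e_\pi(g)=\frac1q\sum_{u>j}\lambda\big((x_j-x_u)g\big).$$
For $u>j$, let $h$ be the harmonic representative of $g$ on the slice where $x_j=1$ and $x_u=0$. Then $(x_j-x_u)g=(x_j-x_u)h$ on the slice $(p,k)$. The summand therefore equals $\sum_Th_T(\lambda_{T\cup\{j\}}-\lambda_{T\cup\{u\}})$. Now apply (P1) and the Cauchy–Schwarz inequality. ∎

## A.3 Proof of Proposition 2

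The rows of a controlled process are dependent, but they obey Chernoff bounds. The proof uses a form of the entropic independence of Anari et al. (2022).

**Lemma 4.** *Let $\gamma_1\gtrsim1$. Take $N$ plain rows or $N$ balancing pairs. Alternatively, condition on the first $b$ columns and take the $N=L$ pairs of one bundle. For each of these $N$ objects, take an event about its entries that has probability at least $\gamma_1$ under the reference process. In a controlled process, fewer than $\gamma_1N/2$ of the events occur with probability at most $\exp(-N/Q^c)$, for some $c=c(t)$.*

*Proof.* Let $\mathbb P$ be the law of the process, and let $\mathbb Q$ be this law conditioned on the bad event. Write $\mathrm{KL}$ for relative entropy. Let $\mathbb Q_i$ and $\nu_i$ be the laws of object $i$ under $\mathbb Q$ and under the reference process.

Fix a column $u$ and condition on all earlier columns. Let $K_u$ be the relative entropy of the conditional law of this column under $\mathbb Q$ with respect to that under $\mathbb P$. Let $K_{iu}$ be the relative entropy of the conditional law of its entries in object $i$ under $\mathbb Q$ with respect to the reference step. We claim that
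$$\sum_iK_{iu}\lesssim K_u+\frac N{pL^2}.\tag{A.1}$$

If the column is drawn by the reference step, the objects are independent and $\sum_iK_{iu}\le K_u$.

Otherwise (4) holds, so each possible outcome of each object has reference probability $\gtrsim1$. Let $Z$ be the vector of indicators of these outcomes. For a pair, the indicators are affine functions of its two entries and their product. The products are functions of the opening data, so by (C1) they are independent and have their reference laws. By (C2), $Z-\mathbb E_{\mathbb P}Z$ is $O(1)$-subgaussian, and $\mathbb E_{\mathbb P}Z$ is within squared distance $O(N/(pL^2))$ of the reference mean. The variational formula for relative entropy gives
$$|\mathbb E_{\mathbb Q}Z-\mathbb E_{\mathbb P}Z|^2=O(K_u).$$
Bounding each $K_{iu}$ by the $\chi^2$ divergence proves (A.1).

Now take expectations under $\mathbb Q$ and sum over $u$. The reference step for an object depends only on that object's past. The chain rule and convexity therefore give
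$$\sum_i\mathrm{KL}(\mathbb Q_i\|\nu_i)\lesssim\mathrm{KL}(\mathbb Q\|\mathbb P)+N/L^2 .$$
By the inequalities of Pinsker and Cauchy–Schwarz, the left side is at least $\gamma_1^2N/2$. Finally, $\mathrm{KL}(\mathbb Q\|\mathbb P)=-\log\mathbb P(\text{bad event})$. ∎

We now check the five conditions.

**Condition (R1).** Write $\pi_{iu}$ for the value of $\pi_i$ at column $u$. Then $\pi_{i1}=\theta$ and
$$\pi_{i,u+1}=\pi_{iu}-\frac{\delta_{iu}+\epsilon_{iu}}{p-u}.$$
We have $\sum_{u<j}(p-u)^{-2}\le2/q$, and the terms $\delta_{iu}$ contribute at most $p^{-1/2}(1+\log p)$. Azuma's inequality gives (R1) w.o.p. for all rows and columns.

**Condition (R2).** By splitting $R$ into $\kappa$ fixed subsets, we may assume that $\kappa=1$. The rows of $R$ then always lie in distinct strands.

For $1\le r\le s$, define a matrix $\Phi_r(a,j)$ with rows indexed by $R$. Its columns are indexed by the $r$-sets $T$ with $a<\max T<j$, and its entries are $\prod_{u\in T}(x_{iu}-\theta)$. Let $\Phi_0$ be a single column of ones. We show by induction on $r$ that, w.o.p.,
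$$\|\Phi_r(a,j)\|^2\lesssim|R|+(j-a)p^{r-1}.\tag{A.2}$$

The columns with $\max T=u$ form the block
$$\operatorname{diag}(x_{iu}-\theta)\,\Psi_u,\qquad \Psi_u=\Phi_{r-1}(0,u).$$
By induction, $\|\Psi_u\|^2\le M$ w.o.p., where $M\lesssim|R|+p^{r-1}$. Replace $\Psi_u$ by zero when this bound fails, an event determined before column $u$. Split
$$x_{iu}-\theta=(\pi_{iu}+\delta_{iu}-\theta)+\epsilon_{iu}.$$
By (R1), the first part contributes a matrix of squared norm $\lesssim M\sum_u(p-u+1)^{-1}\lesssim M$.

The second part is a sum of martingale differences $Y_u$. They occupy disjoint blocks of columns and satisfy $\|Y_u\|^2\le M$. Thus $\sum_u\mathbb E[Y_u^\top Y_u\mid\text{past}]\preceq M\mathbf I$. By the Schur product theorem,
$$\mathbb E[Y_uY_u^\top\mid\text{past}]=\operatorname{Cov}(\epsilon_{\cdot u})\circ\Psi_u\Psi_u^\top\preceq\sigma^2p^{r-1}\mathbf I .$$
Now (T4) proves (A.2).

Let $g\in\mathcal G$ satisfy $E_ag=0$, and let $h$ be its harmonic representative on $\Omega_j$. By uniqueness, the average of $h$ over permutations of the coordinates after the first $a$ is zero. So $h$ has no monomial contained in $[a]$.

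For a free row $i$, average $h(x-\theta\mathbf 1)$ over the completions of $x_i$ in $\Omega_j$. This gives
$$g(x_i)=\sum_{r=0}^{\min(s,q-2)}m_{ri}\sum_{T\subseteq[j-1]}\Big(\sum_{\substack{U\subseteq(j+1,p]\\|U|=r}}h_{T\cup U}\Big)\prod_{u\in T}(x_{iu}-\theta).\tag{A.3}$$
Here $\binom{q-2}r m_{ri}$ is the $r$th elementary symmetric function of the last $q-2$ centered entries of any completion. By (R1), the $l$th power sum of these entries is $\lesssim q^{l/2}$ in absolute value for every $l\ge1$. Newton's identities then give $|m_{ri}|\lesssim q^{-r/2}$.

For fixed $r$, the bracketed coefficients in (A.3) form a vector of norm at most $q^{r/2}|h|$. For $r=0$, only sets with $\max T>a$ occur. For $r\ge1$, only sets with $|T|\le s-1$ occur. Hence (A.2) and (P1) give (R2).

**Conditions (R3) and (R4).** For a prefix $w$ of length less than $j$, let $\varphi(w)$ be the probability that a uniform completion lies in $\Omega_j$. If $\pi$ is the probability that the next entry after $w$ is 1, then
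$$\pi(1-\pi)\le\varphi(w)\le2\pi(1-\pi).$$
By (4), w.o.p. every prefix of every row has either $\varphi=0$ or $\varphi\gtrsim1$. This also holds for a uniform member of $\Omega_j$, because $\varphi(\emptyset)\gtrsim1$.

Let $\mu_a$ be the law of the pair $(X,X')$ of Lemma 2 on $\Omega_j$. Its density with respect to the law of a reference pair tied up to column $a$ is $1/(\varphi(\emptyset)\varphi(w))$ on $\Omega_j\times\Omega_j$, where $w$ is the common prefix. Exchanging entries $j$ and $j+1$ of the second row preserves the reference law and makes such a pair active. We obtain the following comparison.

(A.4) *Suppose that an event about the first $j-1$ columns of a pair has $\mu_a$-probability $\gtrsim1$. Then, with probability $\gtrsim1$, a reference pair satisfies the event and is active.*

For $g\in\mathcal G$, the variable $g(X)-g(X')$ has second moment $2\|g\|_a^2$. Its $L^4$ norm is at most $2\|g-E_ag\|_{L^4}\lesssim\|g\|_a$. The Paley–Zygmund inequality gives
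$$\mu_a\big(|g(X)-g(X')|\ge\|g\|_a/2\big)\gtrsim1 .$$
Similarly, a reference plain row is free and has $|g|\ge\|g\|/2$ with probability at least $\varphi(\emptyset)\gamma_0\gtrsim1$.

For fixed $g$, Lemma 4 now gives (R3), with $1/2$ in place of $1/4$. The same holds for the second assertion of (R4) by the ordinary Chernoff bound. Indeed, by (C1), the prefixes of length $b$ in different bundles are independent and have their reference laws. In each case the failure probability is at most $\exp(-N/Q^c)$, where $N$ is the number of units in the batch.

The space $\mathcal G$ has dimension $O(p^s)$, and $\mathcal G/\mathcal G_a$ has dimension $O(d_I)$ when $j\in I$. By (P1), $\max_{\Omega_j}|g|\le n\|g\|$. Take $n^{-2}$-nets of the relevant unit spheres. Their sizes are $\exp(O(p^s\log n))$ and $\exp(O(d_I\log n))$, while the corresponding batches have at least $Lp^s$ and $Ld_I$ units. A union bound gives the assertions for all $g$.

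Finally, condition on the first $b$ columns and consider a live bundle. Each of its pairs is active with reference probability at least $\varphi(x_S)\varphi(x_S')$, which w.o.p. is $\gtrsim1$. Lemma 4 gives the first assertion of (R4).

**Condition (R5).** We use the smoothing method of Micciancio and Regev (2007). It was applied to kernels of random integer matrices by Agrawal et al. (2013) and Kirshanova et al. (2020).

Put $N=Ld_I$. Each live bundle has at least $\gamma L$ active pairs. So (R2) for the lattice batch gives
$$|Ag|^2\le MN\|g\|_a^2\qquad(g\in\mathcal G_b)\tag{A.5}$$
with $M\lesssim1$. Choose $\varepsilon\gtrsim1$ with $\varepsilon\le\Theta^{-2}$ and $16M\Theta^2\varepsilon^2\le\gamma/4$. For some $\gamma'\gtrsim1$, the following holds w.o.p. for every $g\in\mathcal G_b$.

(A.6) *If fewer than $\gamma'N$ entries of $Ag$ are farther than $\varepsilon/2$ from $\mathbb Z$, then $g(X)-g(X')$ is $\varepsilon$-integral under $\mu_a$.*

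To prove this, note that both conditions depend only on the $O(d_I)$ coefficients of the monomials that meet $(a,b]$, taken modulo 1. Place a grid of mesh $n^{-2}$ on these coefficients. If $g(X)-g(X')$ is not $\varepsilon$-integral, then at the nearest grid point it is farther than $3\varepsilon/4$ from $\mathbb Z$ with probability more than $\varepsilon$. Apply (A.4), the Chernoff bound and a union bound over the grid.

Let $V=A\mathcal G_b$, a rational subspace, and let $\mathcal K$ be the lattice of integer vectors in $V^\perp$. Its dual lattice $\mathcal K^*$ consists of the projections of integer vectors onto $V^\perp$. Put $\eta=\min(\gamma'\varepsilon^2/4,\gamma/16)$.

Suppose that an integer vector $z$ has the form $z=Ag+y$, with $y\in V^\perp$ and $|y|^2<\eta N$. By (A.6) and Lemma 2, $g=F+g'$, where $F\in\mathcal G_b$ has integer coefficients and $\|g'\|_a\le\Theta\varepsilon$. Put
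$$z'=z-AF=Ag'+y .$$
By (A.5), this integer vector has at most $4|Ag'|^2+4|y|^2\le\gamma N/2$ nonzero entries. On all other entries $y=-Ag'$. Thus (R4) and (A.5) give
$$|y|^2\ge\frac{\gamma N}{32}\|g'\|_a^2\ge\frac\gamma{32M}|Ag'|^2,\qquad\text{and so}\qquad|z'|\lesssim|y|.\tag{A.7}$$

Taking $y=0$ shows that every integer vector in $V$ equals $AF$ for an integer polynomial $F$. The vector $c$ in (R5) therefore has integer inner product with every integer vector in $V$. By lattice duality, $c+V^\perp$ contains an integer point. If $V^\perp=\{0\}$, we are done.

Otherwise, (A.7) assigns to each nonzero $y\in\mathcal K^*$ with $|y|^2<\eta N$ an integer vector $z'$ that projects to $y$ and has $|z'|\lesssim|y|$. For a suitable $\tau\lesssim1$ with $\tau^2>1/\eta$, it follows that
$$\sum_{0<|y|^2<\eta N}e^{-\pi\tau^2|y|^2}\le\sum_{z'\ne0}n^{-2|z'|^2}\le\frac18 .$$
Applying (T5) to $\tau\mathcal K^*$ gives $\sum_{y\in\mathcal K^*}e^{-\pi\tau^2|y|^2}\le3/2$. By Poisson summation, the sum $\sum_{z\in\mathcal K}e^{-\pi|z-v|^2/\tau^2}$ varies by a factor of at most 3 as $v$ ranges over $V^\perp$.

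For $c'\in c+V^\perp$, draw $z$ from the integer points of $c+V^\perp$ with weights $e^{-\pi|z-c'|^2/\tau^2}$. Completing the square gives
$$\mathbb Ee^{\langle v,z-c'\rangle}\le3e^{\tau^2|v|^2/(4\pi)} .$$
As $c'$ varies, these laws form an exponential family whose support has convex hull $c+V^\perp$. We can therefore choose $c'$ so that $\mathbb Ez=c$. Now (T1) gives (R5). ∎

## A.4 Proof of Proposition 3

Conditions (R1), (R2) and the part of (R3) about plain rows involve only the earlier columns. By hypothesis, they hold.

We maintain a fractional column $y$, initially $\pi$, with error $e=e_y$. Only free rows are changed. By Lemma 3, $e$ is therefore a well-defined functional on $\mathcal G$. Put $W_a=\{g\in\mathcal G:E_ag=0\}$. Then $\mathcal G=\mathcal G_a\oplus W_a$, and $W_b\subseteq W_a$ for $a\le b$.

A *noise* is a random vector that is $O(1)$-subgaussian given everything drawn before it. A vector or functional has *size $\tau$* if it is the image of the concatenated noises under a linear map of norm at most $\tau$. The maps applied to the noise of Step 0 will depend only on the earlier columns. All other maps may also depend on the opening data.

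We use the following fact repeatedly. Suppose that linear functionals $\psi_i$ satisfy $\sum_i\psi_i(g)^2\ge\Lambda\|g\|^2$ on some space. Then every functional $e$ on that space equals $\sum_ic_i\psi_i$. The least-norm choice of $c$ is linear in $e$ and has $|c|\le\Lambda^{-1/2}\|e\|$.

Each step after Step 0 *shifts* the entries of one batch and then rounds them. We declare *failure* if the opening data do not make the column regular, or if a shift leaves $[0,1]$. After failure, all remaining noises are set to zero.

**Step 0: opening data.** Draw the opening data by the reference step. Replace $y$ by the conditional expectation of the reference column given these data. The change, listed once per strand, is a noise $\zeta_0$.

Only plain rows and active pairs remain fractional. An active pair has entries $(w,1-w)$, and (4) gives $w,1-w\gtrsim1$. A strand has at most $2L$ rows, and there are $\lesssim L^3p^s$ nonplain rows. By (R2) with $a=0$, together with $|E_0g|\le\|g\|$, the functional $e-e_\pi$ has size $\lesssim L^2p^{s/2}$.

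**Step 1: the batch $P$.** By (R3), $\sum_{i\in P\text{ free}}|g(x_i)|\gtrsim n\|g\|$. By the Hahn–Banach theorem, Lemma 3 and (3), there is a vector $\delta^*$, supported on the free rows of $P$, with
$$\sum_i\delta_i^*g(x_i)=e_\pi(g)\quad(g\in\mathcal G),\qquad\|\delta^*\|_\infty\lesssim\frac{\Delta p^{s/2}}n\le p^{-1/2}L^{-2}.$$
Add $\delta^*$ to $y$. Cancel the remaining error by a least-norm shift on the same rows. This shift has size $\lesssim L^2p^{s/2}/\sqrt n\le L^{-1/2}$.

Round these rows by (T2), taking $\psi_i$ to be evaluation at $x_i$. By (R2), $\|\psi_i\|\lesssim p^{s/2}$. The new error is a multiple of the second component of the noise in (T2). It therefore has size $\lesssim p^{s/2}$.

**Step 2: the batch $P'$.** Spread $e(1)$ equally over the free rows of $P'$. By (R3) there are $\gtrsim Lp^s$ such rows, so this shift has size $\lesssim L^{-1/2}$.

Now $\sum_iy_i=\lambda_{\{j\}}$, and the entries outside $P'$ have an integer sum. So we can round $P'$ by (T3). The error then vanishes on $\mathcal G_0$. By (R2), it has size $\lesssim\sqrt{Lp^s}$ on $W_0$.

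**Step 3: the windows.** Treat the windows $I=(a,a+m]$ that contain $j$ in decreasing order of length. On entering $I$ we maintain the following.

(A.8) *The error vanishes on $\mathcal G_a$ and has size $\lesssim L\sqrt{d_I}$ on $W_a$.*

Step 2 gives this for the largest window.

*(a) The balancing batch.* Adding $(c,-c)$ to an active pair $(i,i')$ subtracts $c\,\psi(g)$ from the error, where $\psi(g)=g(x_i)-g(x_{i'})$. This functional vanishes on $\mathcal G_a$. By (R3), a least-norm shift on the active pairs cancels the whole error, and it has size
$$\lesssim L\sqrt{d_I}\big/\sqrt{L^3d_I}=L^{-1/2}.$$
Round by (T2), with one variable per active pair. By (R2), each $\psi$ has norm $\lesssim\sqrt{d_I}$ on $W_a$. The new error vanishes on $\mathcal G_a$ and has size $\lesssim\sqrt{d_I}$ on $W_a$.

This error is a function of the newest noise alone. The factors hidden in $\lesssim$ therefore do not accumulate from one window to the next. If $j\le b$, then (A.8) now holds for the left half of $I$.

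*(b) The lattice batch, when $j>b$.* By (R4), there is a least-norm vector $c$ with $\langle c,Ag\rangle=e(g)$ for all $g\in\mathcal G_b$. It has size $\lesssim L^{-1/2}$. Let $w_S$ be the sum of the first entries of the active pairs in the live bundle $S$.

For $g\in\mathcal G_b$, the number $\langle c+w,Ag\rangle$ is the error we would have if all these pairs were set to $(0,1)$. Every other fractional entry belongs to an active pair of a shorter window. The two rows of such a pair agree in the first $b$ columns, and its entries sum to 1. Hence $\langle c+w,Ag\rangle$ is an integer whenever $g$ has integer coefficients.

Apply (R5) to $c+w$. This gives an integer vector $z$ for which $(z-c-w)/\sigma_0$ is a noise. Spread $z_S-w_S$ equally over the first entries of the active pairs of $S$, and subtract the same amounts from their second entries. There are at least $\gamma L$ such pairs, so this shift has size $\lesssim L^{-1/2}$.

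Round within each bundle by (T3), with one variable per pair, keeping the sum $z_S$. The error now vanishes on $\mathcal G_b$. The batch has $2L^2d_I$ rows, so by (R2) the error has size $\lesssim L\sqrt{d_I}$ on $W_b$. This is (A.8) for the right half of $I$.

After the window of length 2, the column is binary and the error vanishes on $\mathcal G_{j-1}=\mathcal G$. So the first $j$ columns are exact unless failure has occurred.

**The probability of failure.** Each entry is shifted in at most one step, starting at distance $\gtrsim1$ from 0 and 1. Apart from $\delta^*$, its shift is subgaussian with parameter $\lesssim L^{-1/2}$. So w.o.p. no shift leaves $[0,1]$. The total probability of failure is at most $n^{-40}$.

**Conditions (C1)–(C3).** Let $\zeta$ be the concatenation of the noises after Step 0. List all vectors once per strand. On success, the column equals
$$y^*=\pi+\delta^*+M_0\zeta_0+M_1\zeta .$$
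The matrix $M_0$ depends only on the earlier columns. The matrix $M_1$ also depends on the opening data, and we set it to zero when the column is not regular. The formula then defines $y^*$ in all cases.

The roundings after Step 0 act on disjoint batches. There are $O(\log p)$ shifts, each of size $\lesssim L^{-1/2}$. Thus $\|M_0\|,\|M_1\|\le3$. By conditioning first on the opening data, we see that $y^*-\pi-\delta^*$ is subgaussian with an absolute constant.

Draw also a fallback column $y^\circ$. On the nonplain rows, complete the same opening data by the conditional reference law. Draw the plain rows independently with means $\pi+\delta^*$. The strands of $y^\circ$ are independent, so $y^\circ-\pi-\delta^*$ is $1$-subgaussian.

Output $y^*$ on success and $y^\circ$ on failure. Conditions (C1) and (C3) hold. The moment generating function of the output minus $\pi+\delta^*$ is at most the sum of those of $y^*-\pi-\delta^*$ and $y^\circ-\pi-\delta^*$. By (T1), the centered output is $\sigma$-subgaussian for an absolute constant $\sigma$. By the Cauchy–Schwarz inequality, each coordinate of its mean is within $O(n^{-20})$ of that of $\pi+\delta^*$. This gives (C2). ∎

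## A.5 Proof of Theorem 1

Fill the columns in order. Use the law of Proposition 3 whenever its hypotheses hold, and use the reference step otherwise. This process is controlled.

By Proposition 2 and Markov's inequality, w.o.p. every column $j<p$ is regular with conditional probability at least $1-n^{-50}$ given the earlier columns. By Proposition 3 and induction on $j$, the first $p-1$ columns are then exact with probability at least
$$1-pn^{-40}-n^{-\omega(1)}>0 .$$
At column $p$ no row is free, so that column equals $\pi$ and every row has sum $k$. By Lemma 3, all $p$ columns are exact. ∎

We record one consequence.

(A.9) *For any constant $D_0=D_0(t)\ge1$, if $C'$ is large enough, then (2) implies that every count system with $\Delta\le D_0$ is realizable.*

Indeed, put $w=(p/k)\log p\ge2$ and $n=p^{t-1}u$. Then $u\ge w^{C'}$ and $Q\le w(t+\log u)$. For large $C'$ this gives $u\ge D_0Q^C$. Since $t-1\ge t/2$, Theorem 1 applies.

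## A.6 Proof of Theorem 2

**(A)** Necessity is clear. If $\bar\lambda_1,\dots,\bar\lambda_t$ are integers, then $\lambda_T=\bar\lambda_{|T|}$ is a count system with $\Delta=0$, and (A.9) applies.

**(B)** We have
$$\bar\lambda_r=n\,\frac\alpha\beta\prod_{i=1}^{r-1}\frac{k-i}{p-i}.$$
Put $\Pi=\prod_{i=1}^{t-1}(p-i)$. Every multiple of $\beta\Pi$ satisfies the divisibility conditions. The least such multiple that satisfies (2) gives the upper bound.

Conversely, if $\bar\lambda_t$ is an integer, then $\Pi$ divides $n\prod_{l=0}^{t-1}(k-l)$. For $1\le i<t$ and $0\le l<t$, the number $\gcd(p-i,k-l)$ divides
$$\alpha(p-i)-\beta(k-l)=\beta l-\alpha i .$$
This integer is nonzero, because $\gcd(\alpha,\beta)=1$ and $1\le i<\beta$. Hence $\gcd\big(\Pi,\prod_l(k-l)\big)$ is bounded in terms of $t$ and $\beta$. It follows that $n\ge cp^{t-1}$. ∎

## A.7 Proofs of Theorem 3 and Proposition 1

We first express aberration through counts, in the manner of Xu (2003). Let $h_{ii'}$ be the number of factors active in both runs $i$ and $i'$. Then $n^2B_r$ is the coefficient of $w^r$ in
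$$\sum_{i,i'}(1+w)^{p-2k}(1-w)^{2k}\Big(1+\frac{4w}{(1-w)^2}\Big)^{h_{ii'}} .$$
Also,
$$\sum_{i,i'}\binom{h_{ii'}}r=\sum_{|T|=r}\lambda_T^2=\mathcal V_r+\binom pr\bar\lambda_r^2 .$$
So $n^2B_r$ equals $4^r\mathcal V_r$ plus a fixed affine function of $\mathcal V_1,\dots,\mathcal V_{r-1}$. The lexicographic orders defined by $(B_r)$ and by $(\mathcal V_r)$ therefore agree.

Count systems exist, since every design gives one. Let $\lambda$ be a count system that minimizes $(\mathcal V_1,\dots,\mathcal V_t)$ lexicographically, and put $e_T=\lambda_T-\bar\lambda_{|T|}$. We show that its deviation is bounded in terms of $t$, whatever the value of $n$.

Let $1\le r\le t$. Choose $r$ disjoint pairs $\{u_l,v_l\}$ and $k-r$ further factors. Form the $2^r$ runs that contain these further factors and one member of each pair. Give each run the sign $(-1)^h$, where $h$ is the number of the $v_l$ that it contains. The counts of this signed family vanish below order $r$. At order $r$ they form a vector $\chi$ with exactly $2^r$ nonzero entries, all equal to $\pm1$.

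Adding or subtracting these counts preserves (1). Minimality therefore gives
$$\Big|\sum_{|T'|=r}e_{T'}\chi_{T'}\Big|\le2^{r-1}.$$
Fix $T=\{u_1,\dots,u_r\}$ and average over all choices of the $v_l$. This gives
$$\Big|\sum_{U\subseteq T}\frac{(-1)^{r-|U|}}{\binom{p-r}{r-|U|}}\sum_{\substack{|T'|=r\\T'\cap T=U}}e_{T'}\Big|\le2^{r-1}.$$
By (1) and inclusion–exclusion, the inner sum equals
$$\sum_{U\subseteq W\subseteq T}(-1)^{|W|-|U|}\binom{k-|W|}{r-|W|}e_W .$$
After substitution, the coefficient of $e_T$ is $\sum_{U\subseteq T}\binom{p-r}{r-|U|}^{-1}\ge1$. Since $p\ge2r$, the coefficient of each other $e_W$ is bounded in terms of $t$. Induction on $r$, starting from $e_\emptyset=0$, gives $\Delta\le D(t)$.

**Part (i).** Apply (A.9) with $D_0=D+1$. Every minimizing count system is then realizable. So the minimum over designs equals the minimum over count systems, and the counts of a minimum aberration design form a minimizing system.

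**Part (ii).** The first assertion is (A.9). For the second, fix $\lfloor p/2\rfloor$ disjoint pairs of factors. The $M$ choices of $t$ of these pairs give vectors $\chi$ with disjoint supports. Adding any subset of these vectors to $\lambda$ produces $2^M$ distinct count systems with $\Delta\le D+1$. There are at most $2^{np}\le2^{M/2}$ designs. ∎

**Proof of Proposition 1.** By (1), a nearly balanced count system has $\Delta\le2$. Theorem 3(ii) shows that it is realizable.

Now take any count system of order 2. Write $r_u$ for its replications and $\lambda_{uv}$ for its concurrences, and suppose that $r_u\ge r_v+2$. By (1),
$$\sum_{l\ne u,v}(\lambda_{ul}-\lambda_{vl})\ge2(k-1).$$
We can therefore make $k-1$ successive transfers of one unit from some $\lambda_{ul}$ to $\lambda_{vl}$, each time with $\lambda_{ul}>\lambda_{vl}$. No such transfer increases $\mathcal V_2$. Lowering $r_u$ by one and raising $r_v$ by one then restores (1), and it decreases $\mathcal V_1$.

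Repeating this operation brings the replications within one of each other, which minimizes $\mathcal V_1$, and it never increases $\mathcal V_2$. So some count system minimizes both quantities, and hence so does every lexicographic minimizer. By Theorem 3(i), a design attains both minima. For all positive weights, the minimizers of $\Phi_{\mathrm{BCD}}$ are then exactly the designs that attain both. ∎
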